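# Embedding with an Arbitrary Positive Definite Least-Squares Criterion

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

This paper relates the cost of fitting atomic coordinates by least squares to a single invariant of the fitting criterion. Given a rational inner product $Q$ on the symmetric $N\times N$ matrices, the problem is to find the $N\times d$ matrix $Y$ that attains

$$\min_Y\ \|YY^{\mathsf T}-C\|_Q^2+q(Y),$$

where $C$ is an arbitrary symmetric matrix of data and $q$ is a quadratic polynomial, such as the misfit to a rigid substructure. The *inertial rank* $\rho$ is the least number of quadratic forms in $Y$ whose signed squares add up to the quartic part of this function.

When $\rho$ is bounded, the global minimum can be computed to any prescribed number of bits in polynomial time. The main result is a converse that applies to every individual criterion. If $\rho\ge(kd)^c$, with $c$ an absolute constant, then by choosing $C$ alone one can create $2^{k-1}$ separated local minima, or encode the clique number of any graph on $k$ vertices in the minimum value. The reduction uses polynomial advice and polynomially many bits of accuracy. Hence, in a fixed dimension and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, a family of criteria that is closed under restriction to subsets of the atoms, and has finitely many distinct coefficients, is solvable in polynomial time exactly when $\rho$ is bounded on it. For the *STRAIN* with positive weights, $\rho$ equals the rank of the matrix of squared weights up to a factor depending on $d$. For the *SSTRESS* with positive weights, it is always at least $N/2$.

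# 1. Introduction

A standard way to obtain coordinates from estimated interatomic distances is to convert the distances into inner products, and to fit these by a Gram matrix of low rank [1]. If the fit is measured in the Frobenius norm, the global optimum can be read off from an eigenvalue decomposition [2]. This is the *EMBED* algorithm. Actual data call for other measures of fit, because some distances are known better than others, their errors may be correlated, and part of the molecule may be known exactly.

Najfeld and Havel [3] treated the last of these situations. They found that the nonlinearity of their problem enters only through the $3\times3$ inertial tensor, so that $3N$ unknowns can be traded for six. General weights were left aside. Their work raises two questions. Which criteria allow the global minimum to be found efficiently? Can this ever be done when no reduction to a few inertial variables exists?

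Most of the related complexity results concern rectangular matrices with entrywise weights. Gillis and Glineur [4] proved that problem NP-hard by building a graph into the weights, which leaves the status of any prescribed system of weights open. Razenshteyn, Song and Woodruff [5] gave an approximation scheme for weights of bounded rank; see [6] for later developments. For general inner products, the number of complex critical points has been studied in [7].

In this paper we address both questions for positive definite criteria on Gram matrices, with or without a rigid substructure. We attach to each criterion its inertial rank, which counts the variables needed to generalize the reduction in [3]. If this rank is bounded, suitable variables can be recovered from the criterion, and a theorem of Grigoriev and Pasechnik [8] yields the global minimum. If it is large, we show that the same fixed criterion simulates the clique problem, by a nonuniform reduction that varies only the data. No symmetry, sparsity or repetition is assumed of the criterion.

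The proof of the converse starts from the principle that a tensor of high rank has arbitrary restrictions to small subspaces [9–11]. Over the real numbers this supplies only some open set of restrictions, which need not contain a hard one. We therefore first find a subspace on which the criterion is exactly rotation invariant, so that for suitable data its minimizers fill a Grassmannian. We then tilt the subspace so as to imprint a graph on this Grassmannian. Rotation-invariant restrictions of polynomials were obtained by Dol'nikov and Karasev [12]. We need them for fourth-order tensors, with only a polynomial loss of dimension, and prove this in section 4.1.

# 2. Background and Problem Formulation

Let the rows of $Y\in\mathbf R^{N\times d}$ be the coordinates of $N$ movable atoms, and those of $X$ the coordinates of a rigid substructure. The weighted *STRAIN* of [3, eq. (8)] is

$$\|W_B\bullet(XY^{\mathsf T}-B)\|_F^2+\tfrac12\|W_C\bullet(YY^{\mathsf T}-C)\|_F^2, \tag{1}$$

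where $\bullet$ is the entrywise product. Its first term is quadratic in $Y$.

A *criterion* will mean any positive definite inner product $Q$, with rational coefficients, on the symmetric $N\times N$ matrices. Its *restriction* to a set of atoms is its restriction to the matrices supported on those rows and columns. We study

$$f(Y)=\|YY^{\mathsf T}-C\|_Q^2+q(Y), \tag{2}$$

where $C$ is a rational symmetric matrix and $q$ is a rational polynomial of degree at most two.

The two classical examples are

$$\|Z\|_Q^2=\sum_{i,j}h_{ij}z_{ij}^2, \tag{3}$$

$$\|Z\|_Q^2=\sum_jh_{0j}z_{jj}^2+\sum_{i<j}h_{ij}(z_{ii}+z_{jj}-2z_{ij})^2, \tag{4}$$

with squared weights $h_{ij}=h_{ji}>0$. The first gives eq. (1). For the second, place an additional atom $0$ at the origin and derive the data from estimated squared distances by

$$c_{ij}=(D_{0i}+D_{0j}-D_{ij})/2. \tag{5}$$

With $q=0$, the function $f$ is then the *SSTRESS*, the weighted sum of squared errors in the squared distances.

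The quartic part of $f$ is $F(Y)=\|YY^{\mathsf T}\|_Q^2$. The *inertial rank* of $Q$ in dimension $d$ is the least $\rho$ for which

$$F(Y)=\sum_{j=1}^{\rho}\pm\,p_j(Y)^2 \tag{6}$$

with real quadratic forms $p_j$. For the Frobenius norm we have $F=\|Y^{\mathsf T}Y\|_F^2$, so that $\rho\le6$ in three dimensions.

Throughout, $\ell$ bounds the bit length of each given coefficient, and constants in exponents are absolute.

***Theorem 1:*** Every sublevel set of $f$ has at most $(2Nd)^{O(\rho)}$ connected components. Given $Q$, $C$, $q$ and a rational $t$, a deterministic algorithm decides whether $\min f\le t$, and finds a point within $2^{-\ell}$ of the minimum value, in time

$$(2Nd)^{\mathrm{poly}(\rho)}\,\ell^{O(1)}.$$

The representation (6) need not be supplied.

To state the converse, let $\omega$ be the clique number of a graph $\Gamma$, and put $\gamma(\Gamma)=\sqrt{(1-1/\omega)/2}$.

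***Theorem 2:*** There is an absolute constant $c$ with the following property. Let $k\ge2$, let $Q$ be any criterion of inertial rank $\rho\ge(kd)^c$ in dimension $d$, and let $q$ be arbitrary.

(a) For some $C$, a sublevel set of $f$ has at least $2^{k-1}$ components, each containing a local minimum.

(b) There is an advice string of length $(N\ell)^{O(1)}$, depending only on $Q,d,k,\ell$, with which a fixed polynomial-time algorithm converts every graph $\Gamma$ on $k$ vertices into a matrix $C$ and rationals $a$ and $s>0$ such that

$$\left|\frac{\min f-a}{s}+\gamma(\Gamma)\right|\le\frac1{10k^2}. \tag{7}$$

(c) The conclusion of (b) also holds for the restriction of $Q$ to a suitable set of $(kd)^{O(1)}$ atoms.

***Corollary 3:*** Fix $d$. Consider a family of criteria that is closed under restriction and whose coefficients come from a finite set. If the inertial rank is bounded on the family, then $\min f\le t$ can be decided in polynomial time. Otherwise it cannot, even for $q=0$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

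***Proof:*** The first assertion follows from Theorem 1. In the second case, Theorem 2(c) provides for each $k$ a member of the family and an advice string, both of length $k^{O(1)}$, for which eq. (7) holds. The values of $\gamma$ for $\omega=1,\dots,k$ are more than $1/(3k^2)$ apart. Threshold tests on $\min f$ therefore determine $\omega$. ∎

# 3. The Reduction to Inertial Variables

## 3.1. TENSORS AND THEIR RESTRICTIONS

A *tensor* is a real multilinear form. We write $T\circ L$ for the result of applying the matrix $L$ to every argument of $T$. A *contraction* of $T$ is obtained by fixing some, but not all, of its arguments.

A criterion is a tensor of order four,

$$Q(a,b;c,z)=\tfrac14\langle ab^{\mathsf T}+ba^{\mathsf T},\,cz^{\mathsf T}+zc^{\mathsf T}\rangle_Q ,$$

which is symmetric within each pair and under the exchange of the pairs. Write $Q=S+K$, where $S$ is the average of $Q$ over cyclic permutations of its first three arguments. Then $S$ is fully symmetric, and the corresponding cyclic sum of $K$ is zero. We say that tensors with these symmetries are of *symmetric type* and of *curvature type*, respectively.

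The same names apply to third-order tensors $A(a,b;c)=A(b,a;c)$ that are fully symmetric or have zero cyclic sum. Thus $T_v=T(\cdot,\cdot;\cdot,v)$ has the type of $T$. The tensors of a given order and type on $\mathbf R^n$, $n\ge4$, form an irreducible representation of $GL_n$. They are the Schur modules of shapes $(4)$, $(2,2)$, $(3)$ and $(2,1)$ [13, Lecture 6].

For a fourth-order tensor $T$ and $G=\sum_iw_iw_i^{\mathsf T}$, put

$$T[G]=\sum_{i,j}T(w_i,w_i;w_j,w_j).$$

This is a quadratic form in $G$, and $F(Y)=Q[YY^{\mathsf T}]$. For a tensor of curvature type it vanishes when $G$ has rank one.

The *partition rank* $r(T)$ is the least number of terms in an expression of $T$ as a sum of products of two tensors in complementary nonempty sets of arguments. For order four, $r_2(T)$ denotes the least number when both factors must be bilinear. Clearly $r_2(T)\le N^2$. Each product of bilinear forms contributes at most $d^2$ products of quadratic forms to $F$, and each of these is a difference of two squares. Hence

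$$\rho\le2d^2\big(r_2(S)+r_2(K)\big),\qquad \rho\le2r_2(S)\ \text{ if } d=1. \tag{8}$$

We shall use the fact that a nonzero polynomial of degree $D$ is nonzero at a *sparse point*, meaning an integer point with at most $D$ nonzero coordinates, all in $[0,D]$. To find one, keep only the variables of a single monomial and range over a grid.

Call $T$ *$n$-flexible* if the differential of $L\mapsto T\circ L$ at some $L\in\mathbf R^{N\times n}$ maps onto all tensors on $\mathbf R^n$ of the same order and type. The first part of the following proof is the argument of Bik, Draisma and Eggermont [10]; see also [11].

***Lemma 4:*** Let $T$ have order $p\in\{3,4\}$ and be of either type, and let $n\ge4$. If $T$ is not $n$-flexible, then it is a linear combination of products of its contractions with a set of $n^{O(1)}$ coordinate vectors. In particular, $r(T)\le n^{O(1)}$.

***Proof:*** By the Jacobian criterion for algebraic dependence, some nonzero polynomial $P$ on the space of tensors of this type vanishes on every $T\circ L$. Choose $P$ of least degree. Its partial derivatives cannot all vanish on every $T\circ L$. Hence the linear functional $\lambda=dP(T\circ L)$ is nonzero for generic $L$.

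Fix such an $L$, and take the part of degree $p$ in $Z$ of the identity

$$P\big(T\circ(L+Z)\big)=0 .$$

It expresses $\lambda(T\circ Z)$ as a linear combination of products of mixed entries. Here a mixed entry is a value of $T$ with some arguments taken from the columns of $L$ and the others from the columns of $Z$, both kinds being present.

The functionals that admit such an expression form a subspace, which is invariant under the substitutions $Z\mapsto ZM$, $M\in GL_n$. By irreducibility it contains every functional, including the entry $T(z_1,\dots,z_p)$. Taking the multilinear part in $z_1,\dots,z_p$, we find that $T$ lies in the span of the family $\mathcal P(L)$ of all multilinear products of its contractions with columns of $L$.

This family has $n^{O(1)}$ members, each of degree at most twelve in $L$. Let $t$ be its generic rank. After $T$ is adjoined, all minors of order $t+1$ vanish generically, and hence identically. It follows that $T$ lies in the span of $\mathcal P(L)$ wherever some minor of order $t$ of $\mathcal P(L)$ is nonzero. We may therefore take $L$ to be a sparse point. Its columns involve only $n^{O(1)}$ coordinate vectors. ∎

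## 3.2. THE ALGORITHM

We use the following result of Grigoriev and Pasechnik [8, Theorem 1.2 and Corollary 1.4]. Let $p_1,\dots,p_h$ be polynomials of degree at most two in $\nu\ge2$ variables, and let $P$ have degree two. Then the real zero set of $P(p_1,\dots,p_h)$ has $\nu^{O(h)}$ components. For rational coefficients of $\ell$ bits, a set of algebraic points meeting every component can be computed in time $\nu^{O(h)}\ell^{O(1)}$.

***Proof of Theorem 1:*** The set $\{f\le t\}$ is the projection of the zero set of $f(Y)+z^2-t$. By eq. (6), this polynomial is quadratic in $\rho+1$ polynomials of degree at most two. The bound on the components follows.

To find rational inertial variables, regard $F$ as a symmetric tensor on $\mathbf R^{Nd}$, and put $n=4\rho$. The restrictions of $F$ to $n$ variables lie in a family with $\rho\binom{n+1}2<\binom{n+3}4$ parameters. Those of a cubic $\partial_iF=\sum\pm2p_j\,\partial_ip_j$ lie in a family with $\rho\,n(n+3)/2<\binom{n+2}3$ parameters. Thus neither $F$ nor its first derivatives are $n$-flexible.

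Apply Lemma 4 to $F$, and then to each first derivative that occurs in the resulting expression. This gives a set $I$ of $\mathrm{poly}(\rho)$ variables such that $F$ is a polynomial in its second and third derivatives with respect to $I$. By homogeneity, $F$ is a quadratic form in those second derivatives and the pairwise products of those third derivatives. All of these are rational quadratic forms in $Y$.

For a given $I$, finding such an expression amounts to solving a rational linear system. We try the sets $I$ in order of increasing size, and apply [8] to the first expression found. This decides whether $\min f\le t$, and supplies a point if so. Since $Q$ is positive definite, $|\min f|\le2^{(Nd\ell)^{O(1)}}$, and bisection on $t$ completes the algorithm. ∎

# 4. The Structure of Criteria of Large Rank

## 4.1. ISOTROPIC SUBSPACES

A tensor on $\mathbf R^m$ is *isotropic* if it is invariant under the orthogonal group $O(m)$. An isotropic tensor of odd order is zero, and an isotropic bilinear form is a multiple of the inner product. We need two known results.

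- *A Borsuk–Ulam theorem* [14]. Let the group $\mathbf Z_2^{\,p}$ act freely on a finite complex, and linearly on a real vector space $W$ with no nonzero fixed vector. If the complex is $(\dim W-1)$-connected, every continuous equivariant map from it to $W$ has a zero.
- *The colorful Carathéodory theorem* [15]. Suppose that each of $h$ sets in a space of dimension less than $h$ contains the origin in its convex hull. Then one point can be chosen from each set so that the chosen points also contain the origin in their convex hull.

The last step below uses the second result in the manner of Sarkaria's proof of Tverberg's theorem [16].

***Theorem 5:*** Given $m$ and $t$, there is an $n=(2mt)^{O(1)}$ such that, for any $t$ tensors of order at most four on $\mathbf R^n$, some linear isometry $J:\mathbf R^m\to\mathbf R^n$ makes every $T\circ J$ isotropic.

***Proof:*** Isotropy passes to subspaces, so we may assume that $m\ge2$ is a power of two. Put

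$$h=tm^4+1,\quad D=4th^2m^2+1,\quad \nu=hD,\quad D'=t\nu^4+1,\quad n=\nu D'.$$

*Step 1.* Split $\mathbf R^n$ into $\nu$ orthogonal subspaces of dimension $D'$, and let $z_i$ range over the unit sphere of the $i$-th. The product of these spheres is $(D'-2)$-connected, and changes of sign act freely on it. Consider all values $T(z_{i_1},\dots,z_{i_p})$ in which some index occurs an odd number of times. There are at most $D'-1$ of them, and each transforms by a nontrivial character. We can therefore choose the $z_i$ so that all these values vanish.

*Step 2.* Divide the $z_i$ into $h$ blocks of size $D$. On block $j$, consider $m$ nonnegative vectors $\mu_{j1},\dots,\mu_{jm}$ with disjoint supports and total sum one. These tuples form the join of $D$ copies of an $m$-point set, which is $(D-2)$-connected. Identify the $m$ labels with $\mathbf Z_2^{\log_2m}$. Translating the labels independently in each block gives a free action on the product of the $h$ joins.

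The vectors

$$x_{ja}=\sum_i\sqrt{\mu_{ja}(i)}\,z_i$$

are mutually orthogonal. By Step 1, a value of $T$ on these vectors vanishes whenever some double index occurs an odd number of times. Now form the arrays

$$a\mapsto\|x_{ja}\|^2,\qquad a\mapsto T(x_{ja},x_{ja}),\qquad(a,b)\mapsto T(x_{ja},x_{ja},x_{j'b},x_{j'b})\quad(j\ne j').$$

The second kind is taken for each tensor of order two. The third is taken for each tensor of order four and each of the three pairings of its arguments.

The group permutes the entries of each array transitively. Subtracting the mean from each array thus gives an equivariant map into a representation without nonzero fixed vectors, of dimension at most $D-1$. At a zero of this map, every array is constant.

The matrices $J_j=\sqrt m\,[x_{j1},\dots,x_{jm}]$ are then isometries with orthogonal ranges. Consider a term $T(J_{j_1}\cdot,\dots,J_{j_p}\cdot)$, other than one of order four with four equal indices. It is either zero, or a multiple of a product of inner products that pair the equal indices. It is consequently isotropic, and is unchanged when each $J_j$ is replaced by $J_jO_j$ with $O_j\in O(m)$.

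*Step 3.* Put $J=\sum_j\lambda_j^{1/4}J_jO_j$ with $\lambda_j\ge0$. Tensors of order less than four become isotropic for every such $J$. For order four,

$$T\circ J=\text{(an isotropic tensor)}+\sum_j\lambda_j\,(T\circ J_j)\circ O_j .$$

For each $j$, collect the fourth-order tensors $T\circ J_j$, less their averages over $O(m)$, into one vector of dimension at most $h-1$. The orbit of this vector has mean zero, so its convex hull contains the origin. The colorful Carathéodory theorem provides $O_j$ and convex coefficients $\lambda_j$ for which the nonisotropic parts cancel. Finally, rescale $J$ to be an isometry. ∎

## 4.2. DEFORMATIONS OF AN ISOTROPIC SUBSPACE

From now on, a quantity is *moderate* if it is bounded by $2^{(N\ell)^{O(1)}}$. Outside exponents, the constants in $O(\cdot)$ are allowed to be moderate.

A fourth-order tensor on $\mathbf R^m$ is a *trace term* if it is a sum of tensors each having the inner product of two of its arguments as a factor. For a third-order tensor $A$ and a linear form $\theta$, define

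$$(A\star\theta)(a,b;c,z)=A(a,b;c)\theta(z)+A(a,b;z)\theta(c)+A(c,z;a)\theta(b)+A(c,z;b)\theta(a). \tag{9}$$

This has the same type as $A$. Indeed, in its cyclic sum the coefficient of each value of $\theta$ is a cyclic sum of $A$.

***Lemma 6:*** There is a bound $R(m,t)=(2mt)^{O(1)}$ with the following property. Let $T\in\{S,K\}$ satisfy $r_2(T)>R(m,t)$, and let a list of at most $t$ real tensors of order at most four on $\mathbf R^N$ be given. Then there are a matrix $E\in\mathbf R^{N\times m}$ of rank $m$, a vector $v\in\mathbf R^N$, and a linear map

$$A\mapsto(U,u)\in\mathbf R^{N\times m}\times\mathbf R^N,$$

defined on the third-order tensors on $\mathbf R^m$ of the type of $T$, such that:

(i) each listed tensor, and each of its contractions with $v$, becomes isotropic on composition with $E$;

(ii) at $\tau=0$, the derivative of $T\circ(E+\tau U)$ is a trace term, and the derivative of $T_{v+\tau u}\circ(E+\tau U)$ is $A$;

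(iii) the norms of $E$, its pseudoinverse $E^+$, $v$ and the linear map are moderate, and $E,v,U,u$ all vanish outside one set of $(2mt)^{O(1)}$ rows.

***Proof:*** Let $n(t)\ge4$ be an increasing polynomial bound on the dimension required in Theorem 5 for $15t$ tensors. This number accommodates $t$ tensors and their contractions with one vector. Let $s(n)$ be the bound on the partition rank in Lemma 4. Put

$$n_1=n(t),\quad s_1=s(n_1+1),\quad n_2=n(t+2s_1),\quad s_2=s(n_2),\quad R=n_2^2+s_1+4s_1s_2.$$

Since $r_2(T)\le N^2$, we have $N>n_2\ge n_1$.

*Case 1: $T$ is $(n_1+1)$-flexible.* Write a matrix with $n_1+1$ columns as $[L,v]$. Choose a minor that certifies surjectivity of the differential, and multiply it by a maximal minor of $L$. The product is a nonzero polynomial of degree $n_1^{O(1)}$. Fix a sparse point $[L,v]$ at which it is nonzero.

By Cramer's rule, $L^+$ is moderate, and the differential has a moderate right inverse that uses only the coordinates in the chosen minor. Now apply Theorem 5 to the listed tensors and their contractions with $v$, all composed with $L$. With the resulting isometry $J$, put $E=LJ$.

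Given $A$, extend $A\circ J^{\mathsf T}$ to $\mathbf R^{n_1+1}$ so that it ignores the last coordinate $\chi$. Let $[U',u]$ be the image of $(A\circ J^{\mathsf T})\star\chi$ under the right inverse, and put $U=U'J$. By eq. (9), the first derivative in (ii) is zero and the second is $A$. Since $J$ is an isometry, (iii) holds as well.

*Case 2: $T$ is not $(n_1+1)$-flexible.* By Lemma 4, $T$ is a sum of at most $s_1$ products. We claim that some $T_v$ is $n_2$-flexible. If not, then $r(T_v)\le s_2$ for every $v$. By the pair symmetries, the same bound holds when $v$ is placed in any other argument.

Let $\phi_i$ be a basis for the span of the linear factors in the $s_1$ products, and choose $v_j$ with $\phi_i(v_j)=\delta_{ij}$. Put $\pi=I-\sum_iv_i\phi_i$. Composition with $\pi$ removes every product with a linear factor, so $r_2(T\circ\pi)\le s_1$.

Inserting $\pi$ one argument at a time expresses $T-T\circ\pi$ as a sum of at most $4s_1$ terms. Each is some $\phi_i$ times a third-order tensor of partition rank at most $s_2$. Every product in such a third-order tensor has a linear factor, which combines with $\phi_i$ into a bilinear form. Thus $r_2(T)\le s_1+4s_1s_2$, a contradiction.

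As in Case 1, we may now choose a sparse point $[L,v]$ at which $L$ has rank $n_2$ and the differential of $L\mapsto T_v\circ L$ has a moderate right inverse using few coordinates. Add the factors of the $s_1$ products to the list, obtain $J$ from Theorem 5, and put $E=LJ$. Let $U'$ be the image of $A\circ J^{\mathsf T}$ under the right inverse, and put $U=U'J$, $u=0$.

Only the first assertion of (ii) remains to be checked. When one of the products is differentiated, each resulting term retains an undifferentiated factor composed with $E$. That factor is isotropic, and so is either zero or a multiple of the inner product. ∎

The order of the choices matters. The integer point is fixed first, and determines all the bounds. The topological argument contributes only an isometry, so we need no bounds on the listed tensors.

# 5. The Hardness of the Global Minimum

## 5.1. AN OVERVIEW OF THE REDUCTION

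We now prove Theorem 2. Put $m=1+k+\binom k2+2d$ and $R_1=R(m,1)$. We distinguish two cases.

- If $r_2(S)>R_1$, put $T=S$ and $e=1$, and apply Lemma 6 to the list consisting of $Q$.
- Otherwise, for a sufficiently large absolute $c$, eq. (8) forces $d\ge2$ and $r_2(K)>R(m,1+2R_1)$. Put $T=K$ and $e=2$. Apply Lemma 6 to the list consisting of $Q$ and the bilinear factors in a shortest decomposition of $S$.

Write the vectors of $\mathbf R^m$ as $w=(\theta,\xi,\eta,\zeta)$, with blocks of sizes $1$, $k$, $\binom k2$ and $2d$. We also use $\theta$ for the first coordinate functional. Let $\Pi$ be the orthogonal projector onto $d-e$ of the $\zeta$ coordinates, and define

$$\mathcal M=\{\,2\Pi+P:\ P\text{ is an orthogonal projector of rank }e,\ P\Pi=0\,\}.$$

The data will do three things, on widely separated scales. They will confine the columns of $Y$ to an $m$-dimensional subspace. They will confine the Gram matrix within that subspace to $\mathcal M$. Finally, a slight tilt of the subspace will make $f$ vary along $\mathcal M$ in a way that depends on the graph.

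## 5.2. THE ENCODING OF A GRAPH

We adapt the cubic form used by Nesterov [17]. Put

$$g(w,w';w'')=\tfrac12\sum_{\{i,j\}\in\Gamma}(\xi_i\xi_j'+\xi_j\xi_i')\,\eta_{ij}'',$$

and let $\bar g$ be its cyclic average. Take $A=2\bar g$ if $e=1$, and $A=\frac34(g-\bar g)$ if $e=2$. In both cases $A$ has the type of $T$, and is linear in the adjacency matrix of $\Gamma$. Define $\Sigma(G)=(A\star\theta)[G]$.

***Lemma 7:*** The minimum of $\Sigma$ on $\mathcal M$ is $-\gamma(\Gamma)$. For the complete graph, the set of minimizers is finite and has at least $2^{k-1}$ elements.

***Proof:*** The Motzkin–Straus theorem [18] states that the maximum of $\sum_{\{i,j\}\in\Gamma}\xi_i^2\xi_j^2$ on the unit sphere is $\gamma^2$. Since a symmetric bilinear form has the same norm as its quadratic form,

$$|g(w,w';w'')|\le\gamma\,\|\xi\|\,\|\xi'\|\,\|\eta''\|,$$

and equality can be attained with $\xi=\xi'$. The term $2\Pi$ does not contribute to $\Sigma$.

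If $e=1$ and $P=ww^{\mathsf T}$, then $\Sigma=8\theta\,g(w,w;w)$. The maximum of $|\theta|\,\|\xi\|^2\|\eta\|$ on the unit sphere is $1/8$. It is attained only when $\theta^2=\|\eta\|^2=1/4$ and $\|\xi\|^2=1/2$.

If $e=2$, choose an orthonormal basis $w_1,w_2$ for the range of $P$ with $\theta_2=0$. Since $A(w,w;w)=0$,

$$\Sigma=2\theta_1\big(g(w_2,w_2;w_1)-g(w_1,w_2;w_2)\big).$$

Therefore

$$|\Sigma|\le2\gamma|\theta_1|\,\|\xi_2\|\big(\|\xi_2\|\|\eta_1\|+\|\eta_2\|\|\xi_1\|\big)\le2\gamma|\theta_1|\sqrt{1-\theta_1^2}\;\|\xi_2\|\le\gamma .$$

The value $-\gamma$ is attained with $\|\xi_2\|=1$ and $\theta_1^2=\|\eta_1\|^2=1/2$. These conditions are also necessary when $\gamma>0$.

For the complete graph, the optimal unit vectors $\xi$ are those with entries $\pm k^{-1/2}$. In both cases $\eta$ is then determined by the sign of $\theta$. The minimizers are thus finite in number, and sign patterns of $\xi$ that are neither equal nor opposite give different projectors. ∎

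## 5.3. CONFINEMENT TO THE GRASSMANNIAN

Since $Q\circ E$ is isotropic,

$$\|EGE^{\mathsf T}\|_Q^2=\alpha\operatorname{tr}G^2+\beta(\operatorname{tr}G)^2 .$$

Evaluation on traceless matrices shows that $\alpha>0$ and that $1/\alpha$ is moderate. Evaluation at $G=I$ shows that $\beta\ge-\alpha/m$. Put

$$\Phi(G)=\|G-I-\Pi\|_F^2-(m-d),\qquad\Psi(G)=\alpha\Phi(G)+\beta(\operatorname{tr}G-2d+e)^2 .$$

Both functions vanish on $\mathcal M$. Moreover,

$$\Psi(G)=\|EGE^{\mathsf T}\|_Q^2-2\operatorname{tr}(B_0G)+a_0 \tag{10}$$

with $B_0=\alpha(I+\Pi)+\beta(2d-e)I$ and a moderate constant $a_0$.

***Lemma 8:*** If $G$ is positive semidefinite of rank at most $d$, then $\Psi(G)\ge\alpha\Phi(G)/2\ge0$. If also $\Phi(G)\le1/16$, then $G$ is within $O(\Phi(G)^{1/2})$ of $\mathcal M$.

***Proof:*** Let $\sigma\in\mathbf R^d$ list the $d$ largest eigenvalues of $G$ in decreasing order. Let $\sigma^0$ consist of $d-e$ twos followed by $e$ ones. If $\Pi'$ projects onto the first $d-e$ eigenvectors of $G$, then

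$$\Phi(G)=\|\sigma-\sigma^0\|^2+2\operatorname{tr}\big((\Pi'-\Pi)G\big).$$

Both terms are nonnegative. Hence $(\operatorname{tr}G-2d+e)^2\le d\,\Phi$, and the first assertion follows from $m\ge2d$.

Replacing $\sigma$ by $\sigma^0$ moves $G$ by at most $\Phi^{1/2}$, which finishes the proof if $d=e$. Otherwise, $\Phi\le1/16$ implies $\sigma_{d-e}-\sigma_{d-e+1}\ge1/2$. Computing the trace in an eigenbasis of $G$ then gives

$$\operatorname{tr}\big((\Pi'-\Pi)G\big)\ge\tfrac12\big(d-e-\operatorname{tr}\Pi\Pi'\big)=\tfrac14\|\Pi-\Pi'\|_F^2 .$$

The rotation through the principal angles takes $\Pi'$ to $\Pi$, and differs from the identity by $O(\Phi^{1/2})$. It carries the modified matrix into $\mathcal M$. ∎

We now tilt the subspace. For small $\delta>0$, with $(U,u)$ obtained from $A$ by Lemma 6, define

$$Lw=(E+\delta^3U)w+\delta^2\theta(w)\,(v+\delta^3u). \tag{11}$$

All implied constants below are independent of $\delta$ and $\Gamma$. Expand

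$$Q\circ L=Q\circ E+\delta^2Q_2+\delta^3Q_3+\delta^4Q_4+\delta^5Q_5+O(\delta^6).$$

The tensor $Q_2$ is built from contractions of $Q$ with one copy of $v$, and $Q_4$ from contractions with two. By Lemma 6(i), $Q_2=0$ and $Q_4$ is a trace term. By Lemma 6(ii), the contribution of $T$ to $Q_3$ is a trace term, and its contribution to $Q_5$ is $A\star\theta$.

A trace term evaluated at $G$ is a sum of expressions $\operatorname{tr}G\operatorname{tr}(MG)$ and $\operatorname{tr}(MG^2)$. On $\mathcal M$ the trace is constant and $G^2=4\Pi+P$. Every trace term is therefore an affine function of $P$.

The other component of $Q$ also contributes only affine functions to $Q_3$ and $Q_5$:

- If $T=S$, its contributions are of curvature type. Since $P$ has rank one, their values at $2\Pi+P$ have no term quadratic in $P$.
- If $T=K$, each bilinear factor of $S$, composed with $L$, is a multiple of the inner product modulo $\delta^3$. This is because its contractions with $v$ vanish on the range of $E$. A product of two such factors is a trace term modulo $\delta^6$.

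Constants can be absorbed by means of $\operatorname{tr}P=e$. Consequently there is a symmetric $B_1$, supported on $\ker\Pi$, such that on $\mathcal M$

$$Q_3[G]+\delta Q_4[G]+\delta^2Q_5[G]=2\operatorname{tr}(B_1G)+\delta^2\Sigma(G). \tag{12}$$

The values $\operatorname{tr}(B_1P)$ include all sums of $e$ eigenvalues of $B_1$ on $\ker\Pi$. Since $e\le2<\dim\ker\Pi$, the spectral norm of $B_1$ is at most twice the largest of these values in magnitude. Thus $B_1$ is moderate and unique. By uniqueness it depends affinely on the adjacency matrix.

Put $B=B_0+\delta^3B_1$ and

$$\varphi(G)=\|LGL^{\mathsf T}\|_Q^2-2\operatorname{tr}(BG)+a_0 .$$

By eqs. (10) and (12), $\varphi-\Psi$ is a quadratic polynomial with coefficients $O(\delta^3)$, and

$$\varphi(G)=\delta^5\Sigma(G)+O(\delta^6)\qquad(G\in\mathcal M). \tag{13}$$

Now let $G$ be positive semidefinite of rank at most $d$, with $\varphi(G)\le\delta^4$. Lemma 8 shows first that $G$ is moderate, and then that $\Phi(G)=O(\delta^3)$. So $G$ lies at a distance $\varepsilon=O(\delta^{3/2})$ from a nearest point $G'\in\mathcal M$, and $\Psi(G)\ge\kappa\varepsilon^2$ with $1/\kappa$ moderate. It follows that

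$$\varphi(G)\ge\varphi(G')+\kappa\varepsilon^2-O(\delta^3\varepsilon)\ge\delta^5\Sigma(G')-O(\delta^6). \tag{14}$$

## 5.4. THE DATA MATRIX

Take $\delta$ to be a negative power of two. The quantities $L$, $B$ and $a_0$ are affine functions of the adjacency matrix, with moderate coefficients. Round these coefficients to multiples of $\delta^6$, which preserves eqs. (13) and (14). The rounded coefficients and $\delta$ constitute the advice.

From now on $L$, $B$ and $a_0$ denote the resulting rational quantities. For small $\delta$, the matrix $L$ has rank $m$ and $L^+$ is moderate. Since $Q$ is nondegenerate, a rational linear system determines the symmetric matrix $C_0$ for which

$$\langle C_0,Z\rangle_Q=\operatorname{tr}\Big(\big[(L^+)^{\mathsf T}BL^+-\delta^{-12}(I-LL^+)\big]Z\Big)$$

for all symmetric $Z$. The data matrix is $C=\delta^{-6}C_0$.

Normalize the objective by

$$\hat f(Y)=\delta^{12}f(\delta^{-3}Y)-\|C_0\|_Q^2+a_0 .$$

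With $W=L^+Y$, we obtain

$$\hat f(Y)=F(Y)-2\operatorname{tr}(BWW^{\mathsf T})+a_0+2\delta^{-12}\|Y-LW\|_F^2+O(\delta^6)(1+\|Y\|_F^2), \tag{15}$$

where the last term comes from $q$.

If $Y=LW$ with $WW^{\mathsf T}\in\mathcal M$, then $\hat f(Y)=\delta^5\Sigma(WW^{\mathsf T})+O(\delta^6)$ by eq. (13). Conversely, suppose that $\hat f(Y)\le\delta^4/2$. Positive definiteness of $Q$ makes $Y$ moderate, and eq. (15) then gives $Y-LW=O(\delta^6)$. Hence

$$\hat f(Y)\ge\varphi(WW^{\mathsf T})-O(\delta^6). \tag{16}$$

Together with eq. (14) and Lemma 7, this proves that

$$\min\hat f=-\delta^5\gamma(\Gamma)+O(\delta^6).$$

Every smallness condition on $\delta$, including the one needed for eq. (7), is met with $1/\delta$ moderate. The advice therefore has polynomial length. The matrix $C$ and the numbers $a=\delta^{-12}(\|C_0\|_Q^2-a_0)$ and $s=\delta^{-7}$ are computed from it in polynomial time. This proves (b).

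By Lemma 6(iii), $L$ vanishes outside a fixed set of $(kd)^{O(1)}$ rows, and the minors used there involve only coefficients of $Q$ on those rows. The same construction thus applies to the restriction of $Q$ to these atoms, which proves (c).

For (a), let $\Gamma$ be complete, and surround the minimizers in Lemma 7 by disjoint open balls in the space of symmetric matrices. Choose $\varepsilon_0>0$ so that these balls cover the compact set $\{G\in\mathcal M:\Sigma(G)\le-\gamma+2\varepsilon_0\}$. For sufficiently small $\delta$, eqs. (14) and (16) show that the continuous map $Y\mapsto WW^{\mathsf T}$ sends the set

$$\{Y:\hat f(Y)\le\delta^5(-\gamma+\varepsilon_0)\}$$

into the union of the balls. By eq. (13), the image meets every ball. This compact sublevel set therefore has at least $2^{k-1}$ components. They are finite in number, so the minimum over each is a local minimum. The proof of Theorem 2 is complete. ∎

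# 6. Applications to the Classical Criteria

## 6.1. THE WEIGHTED STRAIN AND SSTRESS

***Theorem 9:*** For the *STRAIN* (3), with $r$ the rank of $H=[h_{ij}]$,

$$r/2\le\rho\le r\,d(d+1)/2 .$$

For the *SSTRESS* (4), $\rho\ge N/2$ for every choice of positive weights.

***Proof:*** Choose a nonsingular principal submatrix $H_{II}$ of order $r$. For $s\in I$, let $G_s=Y^{\mathsf T}\operatorname{diag}(h_{1s},\dots,h_{Ns})Y$ be the inertial tensor whose masses are the $s$-th column of $H$. Since $H=H_{\cdot I}H_{II}^{-1}H_{I\cdot}$,

$$F(Y)=\sum_{s,t\in I}(H_{II}^{-1})_{st}\operatorname{tr}(G_sG_t). \tag{17}$$

Diagonalizing this quadratic form in the entries of the $G_s$ gives the upper bound.

For the lower bounds, set all but one column $y$ of $Y$ equal to zero, and allow $y$ to be complex. By eq. (6), $\nabla F$ vanishes on the common zeros of the $p_j$, which have codimension at most $\rho$.

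For the *STRAIN*, $\partial_iF=4y_i\sum_jh_{ij}y_j^2$. The zeros of the gradient with support $I$ therefore have codimension at least $N-|I|+\operatorname{rank}H_{II}$. This is at least $r/2$, because deleting one row and one column lowers the rank by at most two.

For the *SSTRESS*, let $\partial$ denote differentiation in the direction $(1,\dots,1)$. Then

$$4\sum_jh_{0j}y_j^3=\partial F=\sum_j\pm2p_j\,\partial p_j .$$

The gradient of the left side vanishes only at the origin. That of the right side vanishes on the common zeros of the $p_j$ and $\partial p_j$, which have codimension at most $2\rho$. ∎

Two consequences follow. First, eq. (17) supplies rational inertial variables directly. By [8], the function (1), with positive $W_C$ and arbitrary $W_B$, can be minimized to $\ell$ bits in time $(2Nd)^{O(rd^2)}\ell^{O(1)}$, where $r$ is the rank of $W_C\bullet W_C$. Theorem 2 applies to it as soon as $r\ge2(kd)^c$. The weights that couple the movable atoms to the rigid substructure thus play no part in the classification.

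Second, no positive weighting makes the *SSTRESS* tractable. Fix $d$, and prescribe for each $N$ any positive rational weights of polynomial bit length. The resulting problem has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 6.2. DATA THAT SATISFY THE TRIANGLE INEQUALITY

The matrix $C$ of section 5.4 need not come from meaningful distances. For the classical criteria in three or more dimensions, this can be arranged.

***Theorem 10:*** Let $d\ge3$ and $q=0$. Let $Q$ be a *STRAIN* with $r\ge2d+2k^c$, or an *SSTRESS* with $N\ge d+2k^c$. Then Theorem 2(b) holds, with error $1/(9k^2)$, for data of the form (5) in which the numbers $D_{ij}^{1/2}$ are a metric on the atoms $0,\dots,N$.

***Proof:*** Call atoms $1,\dots,d-1$ *remote*. Omitting all terms that involve them gives a criterion $Q'$ of the same kind on the remaining atoms. By Theorem 9, its inertial rank in dimension one is at least $k^c$. Let $C'$ be the data supplied by Theorem 2(b) for this one-dimensional problem.

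For a large integer $\Lambda$, let $Z\in\mathbf R^{N\times(d-1)}$ have the remote block $\Lambda^3I$ and the remaining rows $\Lambda(i,i^2,0,\dots,0)$, $i\ge d$. Put $C=ZZ^{\mathsf T}+(0\oplus C')$. If $\Delta$ is moderate, with lower diagonal block $\Delta'$, then the Schur complement of the remote block in $C+\Delta$ is

$$C'+\Delta'+O(\Lambda^{-2}). \tag{18}$$

Let $y$ solve the one-dimensional problem. Choose a moderate $\Delta$ with $\Delta'=yy^{\mathsf T}-C'$ for which every term involving a remote atom vanishes. This is possible because the residuals in eq. (3) or (4) are linear coordinates on the symmetric matrices. A correction of size $O(\Lambda^{-2})$ makes the Schur complement exactly $yy^{\mathsf T}$, so that $C+\Delta$ becomes a Gram matrix of rank at most $d$. Thus $\min f$ exceeds the one-dimensional minimum by at most $O(\Lambda^{-2})$.

Conversely, at a minimizer of $f$, the matrix $\Delta=YY^{\mathsf T}-C$ is moderate, and the Schur complement (18) is positive semidefinite of rank at most one. Since $\|\Delta\|_Q\ge\|\Delta'\|_{Q'}$, the reverse inequality holds with the same error.

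Finally, the distances $D_{ij}^{1/2}$ differ by $O(1/\Lambda)$ from those among the origin and the rows of $Z$. The origin and the nonremote rows lie on a parabola. No three of them are collinear, and no chord between them is parallel to a coordinate axis. Every triangle, including those with remote vertices, therefore satisfies the triangle inequalities with a margin of at least $\Lambda/N^{O(1)}$. A sufficiently large moderate $\Lambda$ meets all the requirements. ∎

# 7. Closing Comments

We have shown that a bounded number of inertial variables suffices for efficient global minimization, and that every positive definite criterion needing many such variables contains the clique problem. For the families in Corollary 3, and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the reduction introduced in [3] thus extends to exactly the tractable cases. The bounds on the components of sublevel sets hold without any complexity assumption.

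Several restrictions remain. The exponents have not been optimized, and there is a gap between the upper and lower bounds. The reduction needs advice because the proof of Theorem 5 is topological, and we do not know how to construct its isometry efficiently. Zero weights among the movable atoms are excluded, since the construction of $C$ requires a nondegenerate criterion. The confinement in eq. (15) also depends on fitting a Gram matrix, so the argument does not cover rectangular low-rank approximation.

Finally, the hardness concerns high accuracy, which is unavoidable in a statement about every criterion. Weights arbitrarily close to one can have full rank, and for these the unweighted solution is already nearly optimal.
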